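\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\mpool}{m_{\mathrm{pool}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Least-memorizing classifiers from order statistics of the training data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of its training data an accurate cluster classifier must memorize, as a function of the number of examples and with the exact leading constant. This closes the gaps in the three trade-offs of Feldman, Kornowski and Lyu. Over a wide range of sample sizes, the optimal model consists of the locations and signs of the largest entries of the sample mean.
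\end{abstract}

\section{Introduction}

Trained models often retain details of individual examples that have no bearing on the task, and such details can be extracted later \cite{carlini}. It is therefore important to know how much of this memorization is unavoidable, and how quickly more data removes the need for it. Feldman \cite{feldman} showed that long-tailed data force a learner to memorize labels. Brown et al.\ \cite{brown} measured the memorization of the examples themselves by the mutual information between model and sample, given the data distribution. They proved that $\Omega(d)$ bits are needed for each $d$-dimensional cluster that is seen only once. Feldman, Kornowski and Lyu \cite{fkl} asked what happens when a cluster is seen $n$ times, and studied three tasks by means of strong data processing inequalities. They obtained lower bounds of order $d/n$ for Gaussian clusters, $d/n$ for Boolean clusters with $n\lesssim\sqrt d$, and $d/4^n$ for the sparse clusters of \cite{brown} with $n$ at most a small multiple of $\log d$. To our knowledge these are the best known results. The upper and lower bounds agree only up to logarithmic factors, and in the first two tasks only up to $n\approx\sqrt d$. For Boolean clusters, the decay between $\sqrt d$ and $\sqrt d\log d$ examples was left undetermined.

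Here we find the exact trade-off. Our starting point is the adaptive embedding of Valsesia and Magli \cite{vm}, which describes a reference signal by the locations and signs of its largest random projections, and is analyzed by conditioning on those projections. Hadar and Shayevitz \cite{hs} used a similar selection to estimate a correlation from few bits, and it was proved minimax optimal for that problem in \cite{hlps}. We take the sample mean as the reference. The accuracy of the resulting classifier is governed by the energy of the shift that the stored bits predict in a fresh example. Our main theorem shows that the same quantity limits every other model, however large or nonlinear. This gives a single-letter formula for the least memorization in any task with independent, weakly predictable features on a finite alphabet. A separate argument covers Gaussian features.

Table~\ref{tab} lists the consequences. No logarithmic factor is present in the rate $d/n$. For sparse clusters the true order is $nd/4^n$, so the earlier lower bound is not tight. For Boolean clusters memorization disappears at a sharp threshold, which we locate. We also obtain the exact constant for many classes with many examples each.

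\section{Proposed method}

\subsection{Preliminaries}

Information is measured in nats, $\Phi$ is the standard normal distribution function, and $|\cdot|$ is the Euclidean norm. Limits are taken as $d\to\infty$, the sample size $n$ may depend on $d$, and $A\sim B$ means $A/B\to1$. Standard information inequalities can be found in \cite{pw}. The following is the problem of \cite{fkl} for product distributions.

\begin{definition}\label{def}
A cluster has i.i.d.\ parameters $\theta=(\theta_1,\dots,\theta_d)$. Given $\theta$, examples are independent and have independent features, the law of feature $i$ being determined by $\theta_i$. Let $P_0$ be the marginal law of a feature. A learner sees $n$ examples and outputs a possibly random model $M$. We write $X_i$ for the $n$ observed values of feature $i$, and $X=(X_1,\dots,X_d)$. The model is tested, with equal probabilities, on a fresh example $Z$, which it should accept, or on an independent draw $Z^0$ from $P_0^{\otimes d}$, which it should reject. For fixed $\alpha\in(0,1/2)$,
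\[
\mem(\alpha)=\inf I(M;X\mid\theta),
\]
the infimum being over learners with error at most $\alpha$.
\end{definition}

The three tasks of \cite{fkl} can be described by the correlation $\rho$ between two examples of the same cluster.
\begin{itemize}
\item \emph{Gaussian:} $\theta_i$ has law $\mathcal N(0,\rho)$, and the feature has law $\mathcal N(\theta_i,1-\rho)$.
\item \emph{Boolean:} $\theta_i$ is uniform on $\{\pm\sqrt\rho\}$, and the feature is a sign with mean $\theta_i$.
\item \emph{Sparse:} $\theta_i$ is $\pm1$ with probability $\rho/2$ each and $0$ otherwise, and the feature is a sign with mean $\theta_i$.
\end{itemize}
Define
\[
g(s)=2\Phi(\sqrt s/2)-1,\qquad s_\alpha=4\,\Phi^{-1}(1-\alpha)^2 .
\]
Then $g(s)$ is the total variation distance between two Gaussian vectors with identity covariance whose means are at squared distance $s$. It is increasing and concave, and $g(s_\alpha)=1-2\alpha$. Except in Sec.~\ref{sec:multi}, the three tasks are taken with $\rho^2d=C$ for a constant $C>s_\alpha$. This is the scaling of \cite{fkl}, in which one example suffices for learning.

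The function $g$ also describes discrete features. Let $P_0$ be positive on an alphabet of $K+1$ letters, and let $\psi(z)\in\mathbb R^K$ have zero mean and identity covariance under $P_0$. For signs, $\psi(z)=z$. Every law on the alphabet has the form
\[
P_w(z)=P_0(z)\,\big(1+\langle w,\psi(z)\rangle\big),
\]
where $w$ is the mean of $\psi$ under that law. If all $w_i,w_i'$ have norm at most $\varepsilon$ and $\Delta^2=\sum_i|w_i-w_i'|^2$, then as $\varepsilon\to0$
\begin{equation}\label{eq:clt}
\TV\Big(\prod_iP_{w_i},\prod_iP_{w_i'}\Big)=g(\Delta^2)+O(\sqrt\varepsilon),
\end{equation}
with a constant depending only on $P_0$. Indeed, the log-likelihood ratio is a sum of independent terms of size $O(\varepsilon)$. By Taylor expansion, under the two laws it has means $\pm(1+O(\varepsilon))\Delta^2/2$ and variances $(1+O(\varepsilon))\Delta^2$. The Berry--Esseen theorem, applied to the event that it is positive, gives \eqref{eq:clt} with error $O(\varepsilon+\varepsilon/\Delta)$. This suffices if $\Delta\ge\sqrt\varepsilon$. Otherwise $g(\Delta^2)=O(\sqrt\varepsilon)$, and so is the left side by Pinsker's inequality.

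\subsection{Proposed adaptive classifier}

Let $y_i$ be the sum of the entries of $X_i$. The $y_i$ are i.i.d., and they play the part of the pool of random projections in \cite{vm}. Among the first $\mpool$ of them, the learner selects the $m$ of largest magnitude, breaking ties by index. The model consists of the set $\mathbf l$ of their locations and of their signs $\sigma_i$. A test vector $z$ receives the score
\begin{equation}\label{eq:score}
\sum_{i\in\mathbf l}\sigma_iz_i .
\end{equation}
For binary features this is an affine function of a Hamming distance.

Given $X$, the features of a fresh example are independent with means $v_i=\Ex[\theta_i\mid X_i]$. By Bayes' rule,
\[
v_i=\begin{cases}
\rho y_i/(1-\rho+n\rho)&\text{(Gaussian)},\\
\sqrt\rho\,\tanh(\beta y_i)&\text{(Boolean)},\\
(\rho/q)\sign(y_i)\,\mathbf 1\{|y_i|=n\}&\text{(sparse)},
\end{cases}
\]
where $\beta=\atanh\sqrt\rho$ and $q=\rho+(1-\rho)2^{1-n}$. In each case $v_i$ is an odd nondecreasing function of $y_i$, so the selected features are the most predictable ones in the pool. We begin with the number of them that is needed.

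\begin{theorem}\label{thm:embed}
Consider any of the three tasks. Fix $s>s_\alpha$, let $b>0$ tend to zero, and suppose that $p=\Pb(|v_1|\ge b)>0$. Set $m=\lceil s/b^2\rceil$ and $\mpool=\lceil 2m/p\rceil$, and assume $\mpool\le d$. For large $d$, accepting when the score is at least $mb/2$ gives error at most $\alpha$. The model takes at most $m\ln(6e/p)$ nats to store.
\end{theorem}

\begin{proof}
The number of $i\le\mpool$ with $|v_i|\ge b$ is binomial with mean at least $2m$. By the Chernoff bound it is at least $m$ with probability at least $1-e^{-m/4}$. In that case $\sigma_iv_i\ge b$ for every $i\in\mathbf l$.

Condition on such a sample. For binary features, the score of $Z$ stochastically dominates a sum of $m$ independent signs of mean $b$. For Gaussian features it is normal, with mean at least $mb$ and variance at most $m$. The score of $Z^0$ is a sum of $m$ independent fair signs or standard normals. Since $m\to\infty$ and $mb^2\to s$, the central limit theorem bounds both error probabilities by $\Phi(-\sqrt s/2)+o(1)$, and $\Phi(-\sqrt s/2)<\alpha$.

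The number of possible models is
\[
2^m\binom{\mpool}{m}\le\Big(\frac{2e\,\mpool}{m}\Big)^m\le\Big(\frac{6e}{p}\Big)^m.\qedhere
\]
\end{proof}

The storage bound is also a bound on memorization. Each selected feature supplies an energy $b^2$ at a cost of about $\ln(1/p)$, and a total energy $s_\alpha$ is enough. It is natural to ask for the cheapest way of obtaining a given energy from one feature. For a task on a finite alphabet let $v(X_1)=\Ex[\psi(Z_1)\mid X_1]$, and define
\begin{equation}\label{eq:R}
R(x)=\inf\Big\{I(U;X_1\mid\theta_1):\ \Ex\big|\Ex[v(X_1)\mid U]\big|^2\ge x\Big\}.
\end{equation}
The infimum is over Markov chains $\theta_1-X_1-U$, and is $\infty$ if none qualifies. This is a conditional form of the information bottleneck \cite{ib}. The function $R$ is nondecreasing. It is also convex, because two channels can be mixed with an independent coin that is recorded in $U$.

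A general model may combine the features in any way, so that the law of $Z$ given $M$ is far from a product. The next theorem shows that nothing is gained by this.

\begin{theorem}\label{thm:main}
Fix a finite alphabet and a positive law $P_0$ on it. Consider any sequence of tasks and sample sizes as in Definition~\ref{def} for which $|v|\le\eta$ everywhere, with $\eta\to0$. For every $\delta\in(0,s_\alpha)$ and all large $d$,
\[
d\,R\Big(\frac{s_\alpha-\delta}{d}\Big)\le\mem(\alpha)\le d\,R\Big(\frac{s_\alpha+\delta}{d}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $s=s_\alpha+\delta$ and take any channel that is admissible in \eqref{eq:R} for $x=s/d$. Erasing $U$ with an independent coin reduces the information and the energy by the same factor, so we may assume that the constraint holds with equality. Apply the channel independently to each $X_i$, and let $M=(U_1,\dots,U_d)$. Then $I(M;X\mid\theta)=d\,I(U;X_1\mid\theta_1)$.

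Given $M$, the law of $Z$ is $\prod_iP_{u_i}$, where $u_i=\Ex[v(X_i)\mid U_i]$ and $|u_i|\le\eta$. The sum $\sum_i|u_i|^2$ has mean $s$ and variance at most $\eta^2s$. By \eqref{eq:clt}, the likelihood ratio test has error $(1-g(s))/2+o(1)<\alpha$, uniformly over the choice of channel.

\emph{A family of tilted densities.} For the lower bound we insert a continuous variable between the sample and the test example. Fix an integer $\kappa\ge2$. On $[-1,1]^K$ let $f$ be the density proportional to $\prod_j(1-x_j^2)^{\kappa-1}$. Its covariance is the identity divided by $2\kappa+1$. For $h\in\mathbb R^K$ with $\|h\|_1<1$, let $F_h$ be the law with density
\[
f_h(x)=f(x)\,(1+\langle h,x\rangle).
\]
This law is affine in $h$ and has mean $h/(2\kappa+1)$. For $0\le t\le1$ consider the vector field $V_t$ with components
\[
V_{t,j}(x)=\frac{h_j\,(1-x_j^2)}{2\kappa\,(1+t\langle h,x\rangle)} .
\]
It is smooth and tangent to the faces of the cube. Since $\partial_j[(1-x_j^2)f]=-2\kappa x_jf$, we have
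\[
\partial_tf_{th}+\operatorname{div}(f_{th}V_t)=0 .
\]
Its flow at time one is therefore a bijection $T_h$ of the cube that carries $F_0$ to $F_h$. Bounding the speed gives
\begin{equation}\label{eq:move}
|T_h(x)-x|\le\frac{|h|}{2\kappa\,(1-\|h\|_1)} .
\end{equation}

\emph{Coupling the two test vectors.} Take any learner with error at most $\alpha$. We may assume $\eta>0$, and we put $\varepsilon=\sqrt\eta$. Given $X$, draw $\xi_1,\dots,\xi_d$ independently of each other and of $(M,\theta)$, where $\xi_i$ has law $F_h$ with $h=(2\kappa+1)v(X_i)/\varepsilon$. These tilts are $O(\sqrt\eta)$, hence admissible for large $d$. Given $\xi$, draw $Z$ from $\prod_iP_{\varepsilon\xi_i}$. Since $P_w$ is affine in $w$ and $\Ex[\varepsilon\xi_i\mid X]=v(X_i)$, the pair $(M,Z)$ has the same law as in Definition~\ref{def}.

Let
\[
U_i=(M,\xi_{<i}),\qquad \mu_i=\Ex[v(X_i)\mid U_i],
\]
and let $S=\sum_i\Ex|\mu_i|^2$. Because $F_h$ is affine in $h$, the law of $\xi_i$ given $U_i$ is exactly $F_{h_i}$, with $h_i=(2\kappa+1)\mu_i/\varepsilon$. Define $\xi_i^0=T_{h_i}^{-1}(\xi_i)$. Given $U_i$, this variable has law $F_0$, while $M$ and $\xi^0_{<i}$ are functions of $U_i$. Hence the $\xi_i^0$ are i.i.d., centered and independent of $M$. A vector $Z^0$ drawn from $\prod_iP_{\varepsilon\xi_i^0}$ thus has law $P_0^{\otimes d}$ and is independent of $M$. By \eqref{eq:move},
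\[
\varepsilon|\xi_i-\xi_i^0|\le\Big(1+\frac1{2\kappa}+o(1)\Big)|\mu_i| .
\]

The model accepts $Z$ with a probability that exceeds that for $Z^0$ by at least $1-2\alpha$. We condition on $(M,\xi,\xi^0)$, apply \eqref{eq:clt}, and then use the concavity of $g$:
\begin{align*}
g(s_\alpha)&\le\Ex\,g\big(\varepsilon^2|\xi-\xi^0|^2\big)+o(1)\\
&\le g\Big(\big(1+\tfrac1{2\kappa}+o(1)\big)^2S\Big)+o(1).
\end{align*}
The error terms do not depend on the learner. Choosing first $\kappa$ and then $d$ large gives $S\ge s_\alpha-\delta$.

\emph{The cost of the energy.} The pair $(\theta_i,X_i)$ is independent of all the other pairs. The chain rule therefore gives
\begin{align}
I(M;X\mid\theta)&=\sum_iI(M,\theta_{\ne i},X_{<i};X_i\mid\theta_i)\nonumber\\
&\ge\sum_iI(U_i;X_i\mid\theta_i)\ \ge\ d\,R(S/d).\label{eq:chain}
\end{align}
The first inequality holds because $\xi_{<i}$ is generated from $X_{<i}$ and independent noise. The second holds because $\theta_i-X_i-U_i$ is a Markov chain and $R$ is convex. Since $R$ is nondecreasing, the proof is complete.
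\end{proof}

Coupling one coordinate at a time is the method of Marton \cite{marton} and Talagrand \cite{talagrand}. The flow is Moser's construction \cite{moser}, and \eqref{eq:chain} follows the converse of Wyner and Ziv \cite{wz}. The additional ingredient is the variable $\xi$. A direct coupling of discrete data pays a squared distance that is linear in the change of the law. After the insertion of $\xi$, the cost is the squared shift of the mean, with constant one in the limit. No restriction on the size of the model is needed, whereas the approximate reductions in \cite{fkl} carry a term that grows with it.

Theorem~\ref{thm:main} applies to the Boolean task for every $n$, with $\eta=\sqrt\rho$. It applies to the sparse task when $2^n\rho\to0$, with $\eta=\rho/q$. In the Gaussian task the parameter itself can take the place of $\xi$, and the answer is explicit.

\begin{theorem}\label{thm:gauss}
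In the Gaussian task, for every sequence $n\ge1$,
\[
\mem(\alpha)\sim-\frac d2\ln\Big(1-\frac{s_\alpha}{Cn}\Big).
\]
\end{theorem}

\begin{proof}
Let $I=I(M;X\mid\theta)$, which we may assume finite, and let $I_\theta=I(M;\theta)$ and $\gamma=n\rho/(1-\rho)$. The vector $\theta$ is a multiple of $y$ plus Gaussian noise independent of $(X,M)$. The noise accounts for a fraction $1/(1+\gamma)$ of its variance. The conditional entropy power inequality, used as in \cite{oohama}, gives
\[
(1+\gamma)\,e^{-2I_\theta/d}\ge\gamma\,e^{-2I(M;y)/d}+1 .
\]
Since $I(M;y)\le I(M;X)=I+I_\theta$, it follows that
\[
2I_\theta/d\le e^{2I_\theta/d}-1\le\gamma\,(1-e^{-2I/d}).
\]

Talagrand's inequality \cite{talagrand} states that any law $Q$ on $\mathbb R^d$ can be coupled with $G=\mathcal N(0,\rho)^{\otimes d}$ at mean squared distance at most $2\rho D(Q\|G)$. Applying it to the law of $\theta$ given $M$, we obtain $\theta^0$ of law $G$, independent of $M$, with
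\begin{equation}\label{eq:gauss}
\frac{\Ex|\theta-\theta^0|^2}{1-\rho}\le\frac{2\rho I_\theta}{1-\rho}\le\frac{n\rho^2d}{(1-\rho)^2}\big(1-e^{-2I/d}\big).
\end{equation}
An example of the cluster $\theta^0$ can serve as $Z^0$. Hence error at most $\alpha$ implies
\[
g(s_\alpha)\le\Ex\,g\big(|\theta-\theta^0|^2/(1-\rho)\big).
\]
By concavity, the left side of \eqref{eq:gauss} is then at least $s_\alpha$. Solving for $I$ gives the lower bound.

For the upper bound fix $s\in(s_\alpha,C)$ and put $t=s/(Cn)$. Let $M$ be $y$ plus white Gaussian noise of variance $n(1-\rho)(1-t)/t$. Then $I=-\frac d2\ln(1-t)$. The entries of $u=\Ex[\theta\mid M]$ are i.i.d.\ normal with variance $\rho\gamma t/(1+\gamma t)\sim s/d$, so $|u|^2\to s$ in probability. Given $M$, the features of $Z$ are independent normals with means $u_i$ and variance at most one. The test $\langle u,z\rangle\ge|u|^2/2$ therefore has error at most $\Phi(-\sqrt s/2)+o(1)$. Finally let $s\downarrow s_\alpha$.
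\end{proof}

\section{Applications}

\subsection{Low-contrast cluster detection}

We now evaluate the trade-off in the three tasks. We first consider the range in which the examples are many, but still too few to reveal $\theta$. There the cost per unit of energy is
\[
c_n=\begin{cases}
1/(2n\rho^2)&\text{(Gaussian, Boolean)},\\
n\,4^{1-n}\ln2/\rho^2&\text{(sparse)}.
\end{cases}
\]

\begin{theorem}\label{thm:grow}
Let $n\to\infty$, with $n\rho\to0$ in the Gaussian and Boolean tasks and $2^n\rho\to0$ in the sparse task. Then
\[
\mem(\alpha)\sim s_\alpha c_n .
\]
The classifier \eqref{eq:score} attains this value, and its entire model takes $(1+o(1))s_\alpha c_n$ nats to store.
\end{theorem}

\begin{proof}
For the upper bound we use Theorem~\ref{thm:embed} and let $s\downarrow s_\alpha$. In the Gaussian and Boolean tasks, $v_1/(\rho\sqrt n)$ converges in law to a standard normal. Fix $\tau>0$ and take $b=\tau\rho\sqrt n$. Then $p\to2\Phi(-\tau)$ and $\mpool=O(s/(n\rho^2))=o(d)$. The storage is at most
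\[
(1+o(1))\,s\,c_n\cdot\frac{2}{\tau^2}\ln\frac{3e}{\Phi(-\tau)},
\]
and the last factor tends to one as $\tau\to\infty$. In the sparse task take $b=\rho/q$, so that $p=q\sim2^{1-n}$. Then $\mpool=O(sq/\rho^2)=o(d)$ and $m\ln(6e/q)\sim sc_n$.

The Gaussian lower bound follows from Theorem~\ref{thm:gauss}. For the other two tasks, Theorem~\ref{thm:main} reduces the claim to
\begin{equation}\label{eq:lin}
R(x)\ge(1-o(1))\,c_n\,x\quad\text{uniformly in }x.
\end{equation}
Fix a channel and put $x=\Ex(\Ex[v_1\mid U])^2$. Suppose that $\Ex e^{tv_1}\le e^{\nu t^2/2}$ for all $t$. Then the Donsker--Varadhan inequality, applied to each law of $X_1$ given $U$, yields $I(U;X_1)\ge x/(2\nu)$. We combine this with
\[
I(U;X_1\mid\theta_1)=I(U;X_1)-I(U;\theta_1).
\]

In the Boolean task,
\begin{align*}
\Ex e^{ty_1}&=\tfrac12\cosh^n(t)\sum_{\pm}(1\pm\sqrt\rho\tanh t)^n\\
&\le e^{nt^2/2}\cosh(n\sqrt\rho\,t)\le e^{n(1+n\rho)t^2/2}.
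\end{align*}
Both $v_1$ and $y_1$ are symmetric, and $|v_1|\le\sqrt\rho\,\beta|y_1|$. We can therefore take $\nu=n(1+n\rho)\rho\beta^2\sim n\rho^2$. Bounding relative entropy by $\chi^2$ divergence gives $I(U;\theta_1)\le x/\rho$. Since $1/\rho=o(c_n)$, \eqref{eq:lin} follows.

In the sparse task let $\eta=\rho/q$, $\ell=\ln(1/q)$ and $L=\ell-\ln(2\ell)$, so that $L\sim n\ln 2$. For every $j\ge1$,
\[
\frac{q\,(4L)^jj!}{(2j)!}\le\frac{2qL^j}{(j-1)!}\le2qLe^L\le1,
\]
where we used $\binom{2j}{j}\ge4^j/(2j)$. Comparing power series gives
\[
1-q+q\cosh t\le e^{t^2/(4L)},
\]
a bound of the type found in \cite{ks}. Thus we can take $\nu=\eta^2/(2L)$, and $1/(2\nu)\sim c_n$. Whatever the value of $X_1$, we have $\theta_1=0$ with conditional probability at least $1-\eta$. The channel from $X_1$ to $\theta_1$ is therefore a degraded erasure channel, and $I(U;\theta_1)\le\eta\,I(U;X_1)$. This proves \eqref{eq:lin}.
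\end{proof}

In this range the smallest model and the least memorization have the same size, so nearly all the bits of an optimal model describe noise. The selection is needed for the constant. Keeping the signs of the first $m$ entries of $y$ yields an energy $(2/\pi)n\rho^2$ per bit in the Gaussian and Boolean tasks, and makes the model longer by a factor $\pi\ln2$. In the sparse task the classifier \eqref{eq:score} is essentially that of \cite{fkl}, which stores features on which all examples agree. What is new there is that the cost of their locations, about $n$ bits each, cannot be avoided by any learner.

When $n$ is fixed, the model must retain a constant amount of information per feature, and the cost is no longer linear in the energy. Let $y$ be a sum of $n$ independent fair signs. Put $\zeta=y$ for the Boolean task and $\zeta=2^{n-1}\sign(y)\mathbf 1\{|y|=n\}$ for the sparse task. Let $R_\zeta(D)$ be the rate-distortion function of $\zeta$ under squared error.

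\begin{theorem}\label{thm:fixed}
For fixed $n$, in the Boolean and sparse tasks,
\[
\frac{\mem(\alpha)}{d}\to R_\zeta\Big(\Ex\zeta^2-\frac{s_\alpha}{C}\Big).
\]
\end{theorem}

\begin{proof}
The law of $X_1$ tends to the uniform law on $\{\pm1\}^n$, and $v/\rho$ tends pointwise to $\zeta$. Also $I(U;\theta_1)\le I(X_1;\theta_1)\to0$. Replacing the law of $X_1$ by the uniform law multiplies the joint law of $(X_1,U)$ by a factor $1+o(1)$, uniformly over channels. Hence $I(U;X_1\mid\theta_1)$ and $\Ex(\Ex[v/\rho\mid U])^2$ are uniformly within $o(1)$ of $I(U;X_1)$ and $\Ex(\Ex[\zeta\mid U])^2$ computed under the uniform law.

The second of these is $\Ex\zeta^2$ minus the least mean squared error of estimating $\zeta$ from $U$. By data processing it suffices to use channels that depend on $X_1$ only through $\zeta$. The function $R_\zeta$ is continuous on $(0,\infty)$, and $\Ex\zeta^2\ge1$. Thus $R(s/d)\to R_\zeta(\Ex\zeta^2-s/C)$ for $0<s<C$, and Theorem~\ref{thm:main} gives the claim.
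\end{proof}

We turn to Boolean clusters with $n$ of order $\sqrt d$ or more. The learner can now estimate $\theta$, and information about $\theta$ does not count as memorization. Let $a=\Ex v_1^2/\rho$ be the fraction of the variance of $\theta_1$ that the sample explains.

\begin{theorem}\label{thm:window}
In the Boolean task, if $n\rho$ is bounded away from zero, then
\[
1-o(1)\le\frac{2\rho\,\mem(\alpha)}{s_\alpha(1-a)}\le\frac{1+o(1)}{a}.
\]
If $n\rho\to\infty$, then
\[
\mem(\alpha)\sim\frac{s_\alpha(1-a)}{2\rho}=\sqrt d\,e^{-(1/2+o(1))n\rho}.
\]
\end{theorem}

\begin{proof}
Write $\vartheta=\theta_1/\sqrt\rho$ and $w=\Ex[\vartheta\mid X_1]$, so that $a=\Ex w^2$. Fix a channel and a value $u$ of its output. Let $\mu=\Ex[\vartheta\mid U=u]$, and let $f$ be the density of $X_1$ given $U=u$ with respect to its marginal law. Then $I(U;X_1\mid\theta_1)$ is the average over $u$ of
\[
\Ex\Big[f\ln\frac{f}{1+\mu\vartheta}\Big]=\Ex\Big[f\ln\frac fH\Big]\ge1-\Ex H,
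\]
where $H=\sqrt{1-\mu^2}\,e^{w\atanh\mu}$. The equality holds because $\ln(1+\mu\vartheta)$ is affine in the sign $\vartheta$, and the inequality follows from $f\ln(f/H)\ge f-H$. The variable $w$ is symmetric, and $\cosh(wt)\le1-w^2+w^2\cosh t$ for $|w|\le1$. Therefore
\[
1-\Ex H\ge(1-a)\big(1-\sqrt{1-\mu^2}\big)\ge(1-a)\mu^2/2 .
\]
The energy of the channel is $\rho\,\Ex\mu^2$, so $R(x)\ge(1-a)x/(2\rho)$.

Conversely, let $U$ be a sign with conditional mean $tw$. Its energy is $\rho t^2a^2$. Comparison with the best linear estimator gives $a\ge n\rho/(1+n\rho)$. An energy $x=O(1/d)$ is thus reached with $t\to0$. The relative entropy between two signs with means in $[-t,t]$ is at most the squared difference of the means divided by $2(1-t^2)$. Since $\Ex[w\mid\vartheta]=a\vartheta$,
\[
I(U;X_1\mid\theta_1)\le\frac{t^2\,\Ex(w-a\vartheta)^2}{2(1-t^2)}=\frac{(1-a)\,x}{2\rho a\,(1-t^2)} .
\]
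The first claim now follows from Theorem~\ref{thm:main}.

The law of $X_1$ has density $(1-\rho)^{n/2}\cosh(\beta y_1)$ with respect to the uniform law. With $y$ a sum of $n$ fair signs, this gives
\[
1-a=(1-\rho)^{n/2}\,\Ex\big[1/\cosh(\beta y)\big].
\]
By Jensen's inequality the expectation lies between $e^{-\beta\sqrt n}$ and $1$. Hence $1-a=e^{-(1/2+o(1))n\rho}$ when $n\rho\to\infty$, which proves the second claim.
\end{proof}

In particular, with $n\sim t\sqrt{d/C}\,\ln d$ examples the least memorization is $d^{(1-t)/2+o(1)}$. It diverges for $t<1$ and vanishes for $t>1$.

\begin{table}
\centering
\caption{Least memorization in nats, up to a factor $1+o(1)$}
\label{tab}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{c|c|c}
\textbf{Task}&\textbf{Examples}&$\mem(\alpha)$\\
\hline
Gaussian&any $n$&$-\frac d2\ln\big(1-\frac{s_\alpha}{Cn}\big)$\\
Boolean, sparse&fixed $n$&$d\,R_\zeta(\Ex\zeta^2-s_\alpha/C)$\\
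Boolean&$1\ll n\ll\sqrt d$&$s_\alpha d/(2Cn)$\\
Boolean&$n\gg\sqrt d$&$\frac12 s_\alpha(1-a)\sqrt{d/C}$\\
Sparse&$1\ll2^n\ll\sqrt d$&$(4\ln2)\,s_\alpha\,nd/(C4^n)$
\end{tabular}
\end{table}

\subsection{Classifiers with many classes}\label{sec:multi}

Suppose now that there are $k$ independent clusters, with $n$ labeled examples of each. The test example comes from a uniformly chosen cluster $J$, which the model must name. The bound of \cite{brown} for this type of problem counts only clusters that are seen once. We follow the multiclass scheme of \cite{vm}: each retained class has its own locations and signs, and the class with the largest score is returned. Let $\mem_k(\alpha)$ be the least information between the model and the whole sample, given all the parameters, at error at most $\alpha$.

\begin{theorem}\label{thm:multi}
Fix $\alpha\in(0,1)$. Let $k\to\infty$ and $\rho^2d\ge\ln k$, and let $n$ and $\rho$ satisfy the assumptions of Theorem~\ref{thm:grow}. In each of the three tasks,
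\[
\mem_k(\alpha)\sim2(1-\alpha)\,c_n\,k\ln k .
\]
\end{theorem}

\begin{proof}
Let $X^j$, $\theta^j$ and $Z^j$ be the sample, the parameter and a fresh example of cluster $j$. Fano's inequality gives
\[
(1-\alpha)\ln k-\ln2\le I(J;Z\mid M)\le\frac1k\sum_jI(M;Z^j),
\]
where the last step compares each conditional law of $Z$ with the common marginal $P_0^{\otimes d}$. By independence of the clusters, the memorization is at least $\sum_jI(M;X^j\mid\theta^j)$. For the lower bound it is thus enough to show that
\begin{equation}\label{eq:kl}
I(M;X^j\mid\theta^j)\ge(2-o(1))\,c_n\,I(M;Z^j).
\end{equation}
The other samples act as private randomness of the learner, so we drop the index $j$. For binary features take $U_i=(M,Z_{<i})$, and define $\mu_i$ and $S$ as in the proof of Theorem~\ref{thm:main}. The chain rule gives
\[
I(M;Z)=\sum_i\Ex\,D(P_{\mu_i}\|P_0)\le(1+o(1))\,S/2 .
\]
Inequality \eqref{eq:chain} holds for these $U_i$ as well, and the proof of \eqref{eq:lin} did not use $\rho^2d=C$. Together they give \eqref{eq:kl}. For Gaussian features, convexity of relative entropy bounds $2I(M;Z)$ by the left side of \eqref{eq:gauss}. The right side is at most $2n\rho^2I/(1-\rho)^2$, which again gives \eqref{eq:kl}.

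For the upper bound fix $\delta\in(0,\alpha)$ and retain $\lceil(1-\alpha+\delta)k\rceil$ classes. For each of them use the construction of Theorem~\ref{thm:embed}, with $s=(2+\delta)\ln k$ and with $b$ as in the proof of Theorem~\ref{thm:grow}. Since $\rho^2d\ge\ln k$, we still have $\mpool=o(d)$. If $J$ is retained, its score exceeds $(1-\delta/8)mb$ with probability $1-o(1)$, by Chebyshev's inequality and $mb^2\to\infty$. The test example has law $P_0^{\otimes d}$ and is independent of the sample of any other class. The score of that class therefore reaches the same level with probability at most
\[
e^{-(1-\delta/8)^2s/2}=o(1/k).
\]
By a union bound, the error is at most $\alpha-\delta+o(1)$. As before, the storage per retained class can be made at most $(1+\delta)sc_n$. Let $\delta\downarrow0$.
\end{proof}

For instance, if $\rho^2d=C\ln k$ with $C\ge1$, then Gaussian and Boolean classes require $(1+o(1))(1-\alpha)kd/(Cn)$ nats.

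\section{Conclusions}

For independent and weakly predictable features, the memorization needed to detect a cluster is the least cost of predicting a shift of energy $s_\alpha$ in a fresh example. This determines the trade-offs of \cite{fkl} with their leading constants, and shows that selecting the largest order statistics is optimal for a growing sample that does not yet reveal the cluster. For Boolean clusters with $n$ of exact order $\sqrt d$, our formula is variational and the explicit bounds differ by the factor $1/a$. Sparse clusters with $2^n\gtrsim\sqrt d$, and tasks with dependent features, are not covered.

\end{document}
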